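# Consistency, Localizability and the Learning of Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Zakai and Ritov proved that a learning method is consistent for all distributions exactly when it is localizable, in a uniform approximate sense, and weakly consistent in mean. The second property bounds both the global bias and the spread of the predictions, under every distribution, through a single modulus of continuity. We show that most of this property is unnecessary. When the inputs have no atoms, a localizable method is consistent as soon as its global mean is asymptotically correct on distributions whose regression function is *constant*. For arbitrary inputs one more condition is needed, which concerns only marginals close to a point mass. The resulting characterization strictly strengthens the earlier one, has no redundant condition, and extends to every separable metric space. It follows from an identity theorem: away from atoms, a localizable method is asymptotically determined by its global means on constant regression problems. We also settle the question, left open by Zakai and Ritov, of whether their theorem holds when all real radii are allowed.

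**Keywords:** consistency, local learning, asymptotic unbiasedness, regression, classification

## 1. Introduction

A learning method $f$ receives an i.i.d. training set $S_n=((x_i,y_i))_{i\le n}$ and a new input $x$, and returns an estimate $f(S_n,x)$ of the regression function $f^*(x)=E(y|x)$. It is *consistent* if $E|f(S_n,x)-f^*(x)|\to0$ whatever the distribution. We ask how little must be known about an arbitrary method in order to conclude that it is consistent.

Zakai and Ritov (2009, Corollary 7) gave an answer for bounded problems in $\mathbb R^d$. They showed that consistency is the conjunction of two properties. *Uniform Approximate Localizability* (UAL) says that the prediction at $x$ can be approximately recovered by running the method on the data near $x$. *Weak Consistency in Mean* (WCM) asks for one function $H$, with $H(t)\to H(0)=0$ as $t\to0$, such that under every distribution

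$$\limsup_n|Ef(S_n,x)-Ey|\le H(t),\qquad \limsup_n E\big|f(S_n,x)-Ef(S_n,x)\big|\le H(t),\tag{1}$$

where $t=E|f^*(x)-Ey|$.

By the triangle inequality, WCM assumes that the limiting loss is small, uniformly over all problems whose regression function is nearly constant. Their proof relies on this assumption, since on a small ball $f^*$ is only nearly constant.

We show that it is enough to assume the first inequality in (1), and only at $t=0$. Call a distribution *flat* if its regression function is constant, and call a method *Unbiased on Flat distributions* (UF) if $Ef(S_n,x)\to Ey$ on each of them. For inputs without atoms, our main result reads

$$\textbf{Consistency}\quad\Longleftrightarrow\quad\textbf{UAL}\ \oplus\ \textbf{UF}.$$

Unlike WCM, the property UF involves no modulus $H$ and no control of the spread. It also says nothing about any problem in which $x$ affects the conditional mean of $y$. Localizability turns out to supply all three.

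The same equivalence holds on the set of all distributions for methods that answer a previously seen input with the average of its labels. For other methods we need a condition near point masses, which is again implied by WCM. We also show that UAL is equivalent to two simple properties that involve neither radii nor smoothing. In that form the theorem holds in every separable metric space.

To our knowledge, the theorem of Zakai and Ritov has remained the strongest characterization of this kind for arbitrary methods. Zakai and Ritov (2008) showed that consistent methods are also local with respect to altering distant data. Nagler (2023) proved a related necessary condition for stable predictors with vanishing bias. Localized kernel methods were shown to be consistent by Hable (2013), Dumpert and Christmann (2018) and Köhler (2023), using the structure of those methods.

In spirit, our result is also close to the criterion of Stone (1977), recently refined for nearest neighbors in metric spaces by Györfi et al. (2026). That criterion concerns estimates that are linear in the labels, and it passes from simple regression functions to general ones by means of a domination hypothesis. We assume neither linearity nor domination.

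Our central construction adapts two classical devices. One is changing a mean by a rare contamination (Bahadur and Savage, 1956). The other is randomizing over fine cells in order to defeat a method along a sequence of sample sizes, as in the slow-rate theorems of Devroye (1982) and Antos et al. (1999).

Section 2 fixes notation. Sections 3 and 4 treat the local and the global properties, and Section 5 combines them. Section 6 examines which test distributions are needed, Section 7 treats classification, and Section 8 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

The inputs lie in a separable metric space $(X,\rho)$, which we call **Euclidean** if it is a Borel subset of $\mathbb R^d$. The labels lie in a Borel set $Y$ with $\{-1,1\}\subseteq Y\subseteq[-1,1]$. Up to scaling, this includes the regression and classification settings of Zakai and Ritov (2009). We write $B(x,r)$ for the closed ball and $A^\circ$ for the interior of $A$ in $X$.

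A **method** is a measurable real function $f(S,x)$, bounded in absolute value by some constant $M$. Here $S$ is a finite, possibly empty, sequence in $X\times Y$. The subsequence of pairs whose inputs lie in $A$ is denoted $S|_A$.

A distribution $P$ has input marginal $\mu$ and regression function $f^*$. For functions on $X$, $\|\cdot\|$ is the norm of $L_1(\mu)$. We put $N=\{x:\mu(\{x\})=0\}$ and let $\mu_c$ be the restriction of $\mu$ to $N$. For the random function $\hat f_n=f(S_n,\cdot)$, define

$$L_n(f)=E\|\hat f_n-f^*\|,\qquad E_n(f)=E\int\hat f_n\,d\mu,\qquad \mathrm{MAD}_n(f)=E\|\hat f_n-E_n(f)\|.$$

We add $P$ as a subscript when necessary. If $\mu(A)>0$, then $P_A$ and $\mu_A$ denote conditioning on $x\in A$. We often use the following **sampling fact**: given its size $m$, the sequence $S_n|_A$ is an i.i.d. sample from $P_A$, and $m\to\infty$ almost surely.

A set $\mathbb P$ of distributions is **full** if membership depends only on the input marginal, and $P\in\mathbb P$ implies $P_A\in\mathbb P$ for every Borel $A$ with $\mu(A)>0$. Examples are the set of all distributions, those with atomless marginal, and those whose marginal has a density with respect to a given measure. A property holds *on* $\mathbb P$ when the distributions in its definition range over $\mathbb P$. If no set is named, we mean all distributions.

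Consistent methods exist on every separable metric space (see Hanneke et al., 2021; Györfi and Weiss, 2021). We fix one with values in $[-1,1]$ and call it $g$. For example, partition $X$ using the first $j=\lfloor\log_4n\rfloor$ sets of a countable base, and average the labels in each cell, returning $0$ on empty cells. The approximation error vanishes by martingale convergence, and the estimation error is $O(\sqrt{2^j/n})$.

## 3. Local Behavior

We first recall UAL. For $r,q>0$, its *smoothed local version* of $f$ trains on $B(x,r)$ and averages the predictions over $B(x,qr)$. The distance of this version from $f$ is

$$\Delta_n(r,q)=E\left|f(S_n,x)-\int f(S_n|_{B(x,r)},x')\,d\mu_{B(x,qr)}(x')\right|.$$

Let $T=(T_k)$ decrease strictly to $0$. Let $\mathcal R(T)$ be the set of non-increasing sequences with values in $T$ that tend to $0$. Let $\mathcal Q(T)$ be the set of maps $Q:T\to T$ with $(Q(T_k))_k\in\mathcal R(T)$.

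**Definition 1 (Zakai and Ritov, 2009)** *A method is **UAL** if, for every $P$ and every $T$,*

$$\exists Q\ \ \forall Q'\ge Q\ \ \exists R\ \ \forall R'\ge R\qquad \Delta_n(R'_n,Q'(R'_n))\to0,$$

*where $Q,Q'\in\mathcal Q(T)$ and $R,R'\in\mathcal R(T)$.*

This definition combines two operations, the removal of distant data and the smoothing of predictions. It is useful to separate them.

**Definition 2** *A method $f$ is **restrictable** if, for every $P$ and every Borel set $A$,*

$$E\big\|1_{A^\circ}\big(f(S_n,\cdot)-f(S_n|_A,\cdot)\big)\big\|\to0.$$

*It is **tight** if, for every $P$ and $\varepsilon>0$, there is a finite set $K\subset L_1(\mu)$ with*

$$\limsup_nE\min_{k\in K}\|\hat f_n-k\|\le\varepsilon.$$

*It is **local** if it is both restrictable and tight.*

Neither property refers to $f^*$, and the local methods form a vector space. A method that is consistent on a full set is local there: restrictability follows from the sampling fact, and tightness holds with $K=\{f^*\}$.

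**Theorem 3** *Let $X$ be Euclidean and $\mathbb P$ full. A method is UAL on $\mathbb P$ iff it is local on $\mathbb P$.*

The proof is in Appendix A.

Zakai and Ritov (2009, Section 3) asked whether their results need additional conditions when the radii range over all real values instead of a sequence $T$. The next proposition shows that they do, even for the countable set of rational radii. It also shows that the difficulty disappears when the ball is placed at random, much as in averaged shifted histograms (Scott, 1985). No smoothing by the unknown marginal is then needed.

**Proposition 4**

*(a) On $X=[0,1]$ there are a consistent method and a distribution with the following property. For every positive $R_n\searrow0$ there is $R'_n\searrow0$ with $R'\ge R$, rational if $R$ is, such that*

$$\limsup_n\ \inf_{q>0}\Delta_n(R'_n,q)\ge\tfrac12.$$

*(b) Let $X$ be Euclidean and $f$ restrictable. Let $W_r(x)$ be the ball of radius $t$ centered at $x+t\xi$, where $t$ is uniform on $[r,2r]$ and $\xi$ is uniform on the unit ball, independently of each other and of the data. For every $P$ there is $R_n\searrow0$ such that*

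$$\sup_{R_n\le r\le1}E\big|f(S_n,x)-f(S_n|_{W_r(x)},x)\big|\to0.$$

The proof is in Appendix B.

## 4. Global Properties

Call $P$ **flat** if $f^*$ is constant $\mu$-almost everywhere. The law of the noise may still depend on $x$.

**Definition 5** *A method $f$ is*

- ***Unbiased on Flat distributions (UF)** if $E_n(f)\to Ey$ for every flat $P$;*
- ***Steady on Flat distributions (SF)** if $\mathrm{MAD}_n(f)\to0$ for every flat $P$;*
- ***Consistent near Point Masses (CPM)** if, for every $b\in X$ and $\varepsilon>0$, there is $\delta>0$ such that $\limsup_nL_n(f)\le\varepsilon$ for every $P$ with $\mu(\{b\})\ge1-\delta$.*

Consistency clearly implies all three properties, and so does WCM. Indeed, UF and SF are the two inequalities in (1) at $t=0$. For CPM, note that $\mu(\{b\})\ge1-\delta$ gives $t\le2\|f^*-f^*(b)\|\le4\delta$, while (1) gives $\limsup_nL_n(f)\le2H(t)+t$. We will see in Proposition 11 that the three properties together are strictly weaker than WCM.

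The property CPM is vacuous on a set of distributions with atomless marginals. It also holds for every **tie-averaging** method, by which we mean one that returns the average of the labels observed at $x$ whenever $x$ occurs in $S$. Such a method converges at every atom by the law of large numbers, so its limiting loss is at most $(M+1)\mu(N)$.

## 5. Main Result

We treat the variance and the bias of a local method separately. Write

$$h_n^P(x)=E_{S_n\sim P}\,f(S_n,x)$$

for its expected prediction. The first lemma explains why no assumption on the spread is needed.

**Lemma 6** *If $f$ is local on $\mathbb P$, then $E\|1_N(\hat f_n-h_n^P)\|\to0$ for every $P\in\mathbb P$.*

Roughly, restrictability makes the predictions in disjoint small cells nearly independent, while tightness makes the predictions in neighboring cells nearly equal. Both can happen only if the predictions are nearly deterministic. The proof is in Appendix C.

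The second lemma is the main step.

**Lemma 7** *Let $\mathbb P$ be full, let $D$ be a dense subset of $[-1,1]$, and let $f$ be local on $\mathbb P$. Suppose that $E_n(f)\to0$ for every flat $P\in\mathbb P$ with $Ey\in D$. Then $\|1_Nh_n^P\|\to0$ for every $P\in\mathbb P$.*

We outline the argument here and prove it in Appendix D. Restrictability extends the hypothesis to regression functions that are step functions. These are dense, but we have no rates and no modulus $H$, so we cannot pass to the limit.

Suppose instead that the conclusion fails at $P$. On half of the cells of a fine partition, contaminate the labels slightly so that the regression function becomes a step function. At a suitable sample size the method behaves differently on the two halves, so its predictions oscillate on a fine scale. We then concentrate the contamination on a sparse random collection of much smaller cells. At that sample size the method cannot detect the change, but almost all of the space again carries the labels of $P$, so the construction can be repeated. In the limit we obtain one distribution on which the predictions oscillate at arbitrarily fine scales, which contradicts tightness.

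Applying both lemmas to the difference of two local methods gives an identity theorem.

**Theorem 8** *Let $\mathbb P$ be full, let $D$ be dense in $[-1,1]$, and let $f,f'$ be local on $\mathbb P$. If $E_n(f)-E_n(f')\to0$ for every flat $P\in\mathbb P$ with $Ey\in D$, then*

$$E\big\|1_N\big(f(S_n,\cdot)-f'(S_n,\cdot)\big)\big\|\to0\qquad\text{for every }P\in\mathbb P.$$

We can now characterize consistency.

**Theorem 9** *Let $X$ be a separable metric space and $\mathbb P$ a full set.*

*(a) If $f$ is local and UF on $\mathbb P$, then $E\|1_N(\hat f_n-f^*)\|\to0$ for every $P\in\mathbb P$.*

*(b) A method is consistent on $\mathbb P$ iff it is local, UF and CPM on $\mathbb P$.*

*(c) If $\mathbb P$ is the set of all distributions, then (b) also holds with SF in place of UF.*

**Proof.** Part (a) is Theorem 8 with $f'=g$. Necessity in (b) and (c) was noted in Sections 3 and 4.

Suppose that $f$ is restrictable and CPM, and let $b$ be an atom of $\mu$. Given $\varepsilon$, take $\delta\le1/2$ as in CPM. A small open ball $A$ around $b$ satisfies $\mu_A(\{b\})\ge1-\delta$. The sampling fact then gives

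$$\limsup_nE|f(S_n|_A,b)-f^*(b)|\le2\varepsilon.$$

Since $\mu(\{b\})>0$, restrictability lets us replace $S_n|_A$ by $S_n$. Hence

$$E|f(S_n,b)-f^*(b)|\to0\qquad\text{for every atom }b.\tag{2}$$

Summing over the atoms by bounded convergence, and adding (a), proves (b).

For (c), let $f$ be local, SF and CPM. By (b), it suffices to prove consistency on a flat $P$, say with mean $c$. If $\mu$ is a point mass, this is (2). Otherwise choose $b_1,b_2$ in its support at distance $3t>0$. The open sets $U_i=\{x:\rho(x,b_i)>t\}$ cover $X$ and satisfy $\mu(U_i)<1$.

Let $P_i$ agree with $P$ on $U_i\times Y$ and put its remaining mass at the input $b_i$, with labels of mean $c$. Then $P_i$ is flat. Under $P_i$, SF gives $E|f(S_n,b_i)-E_n(f)|\to0$, so (2) gives $E_n(f)\to c$. By SF again, $f$ is consistent on $P_i$.

The law of $S_n|_{U_i}$ is the same under $P$ and $P_i$. Restrictability under both distributions therefore gives $E\|1_{U_i}(\hat f_n-c)\|\to0$ under $P$, for $i=1,2$. ∎

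Theorem 3 translates this into the original terms.

**Corollary 10** *Let $X$ be Euclidean and $\mathbb P$ full. On $\mathbb P$,*

$$\textbf{Consistency}\quad\Longleftrightarrow\quad\textbf{UAL}\ \oplus\ \textbf{UF}\ \oplus\ \textbf{CPM}.$$

*The last condition can be omitted if the marginals in $\mathbb P$ are atomless, or if the method is tie-averaging.*

Since WCM implies UF and CPM, Corollary 7 of Zakai and Ritov (2009) follows. The next proposition, proved in Appendix E, shows that the improvement is strict and that each remaining condition is needed.

**Proposition 11** *Let $X=[0,1]$ and $Y=[-1,1]$. For any three of the properties restrictable, tight, UF and CPM, some inconsistent method has those three. Moreover:*

*(a) some restrictable CPM method is consistent on all flat distributions but is not WCM;*

*(b) some local method is consistent on all flat distributions but is not consistent.*

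## 6. Sets of Test Distributions

Theorem 9 tests a local method on the flat distributions. There are two natural ways to shrink this family: we may restrict the value of the constant, or we may require $y$ to be independent of $x$.

**Proposition 12** *Let $X=[0,1]$ and $Y=[-1,1]$.*

*(a) Let $D\subseteq[-1,1]$ be nonempty. Theorem 9(b) remains true, with UF required only when $Ey\in D$, iff $D$ is dense.*

*(b) Some local CPM method is consistent whenever $y$ is independent of $x$, but is inconsistent when $x$ is uniform and $y=x$.*

The proof is in Appendix E. Thus rational constants suffice, but the noise must be allowed to vary with $x$.

Part (b) also explains our use of full sets. Zakai and Ritov extend their theorem to any set closed under conditioning on balls, such as the model $y=f^*(x)+\varepsilon$ with independent noise. The flat members of that model have $y$ independent of $x$, so Corollary 10 is false there. Our theorem needs the method to be local under label distributions other than the one being learned.

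## 7. Classification

Let $Y=\{-1,1\}$. A classifier $c$ is a method with values in $Y$. It is **C-consistent** if its error probability tends to the Bayes risk, or equivalently if

$$E\big[\,|c(S_n,x)-\operatorname{sign}f^*(x)|\,|f^*(x)|\,\big]\to0.\tag{3}$$

Following Zakai and Ritov (2009, Section 7), we pass to the regression method $f_c=c\,|g|$. The left side of (3) differs from $L_n(f_c)$ by at most $L_n(g)$. Hence $c$ is C-consistent iff $f_c$ is consistent.

Call $c$ **C-local** if $f_c$ is local. This amounts to Definition 2 with each prediction at $x$ multiplied by $|f^*(x)|$, so it does not depend on the choice of $g$.

**Theorem 13** *On a full set with atomless marginals, a classifier is C-consistent iff it is C-local and*

$$\Pr\big(c(S_n,x)=\operatorname{sign}Ey\big)\to1$$

*whenever $y$ is independent of $x$ and $Ey\ne0$.*

**Proof.** With binary labels, $P$ is flat iff $y$ is independent of $x$. For such $P$ we have $E_n(f_c)=|Ey|\,E_n(c)+o(1)$. The displayed condition therefore says exactly that $f_c$ is UF, and Theorem 9(b) applies. ∎

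Thus a C-local classifier that finds the majority label when the inputs carry no information attains the Bayes risk on every problem in the set.

## 8. Concluding Remarks

Localizability accounts for more of consistency than its definition suggests. Away from atoms, it removes the variance of a method, and it carries correct behavior from constant regression functions to all others. What is left for the global condition is one scalar limit on each flat problem.

Two questions remain open. Our contamination argument was carried out for bounded labels and bounded methods, and it would be useful to have a version under moment conditions. Also, the C-UAL property of Zakai and Ritov takes the sign of the smoothed prediction, which is a discontinuous operation. We do not know whether C-UAL can replace C-locality in Theorem 13.

## Appendix A. Proof of Theorem 3

**Removing the sequences of radii.** For uniformly bounded numbers $a_n(r)\ge0$, $r\in T$, we claim that

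$$\exists R\ \forall R'\ge R:\ a_n(R'_n)\to0\quad\Longleftrightarrow\quad\lim_k\limsup_na_n(T_k)=0.\tag{4}$$

Suppose the right side holds, and put $\alpha_i=\limsup_na_n(T_i)$. Choose $n_1<n_2<\cdots$ such that $a_n(T_i)\le\alpha_i+1/k$ for all $i\le k$ and $n\ge n_k$. Set $R_n=T_k$ for $n_k\le n<n_{k+1}$, and $R_n=T_1$ for $n<n_1$. If $R'\ge R$, then on the $k$th block $R'_n=T_{i(n)}$ with $i(n)\le k$. Since $i(n)\to\infty$, we get $a_n(R'_n)\to0$.

Suppose the right side fails. Then for some $\varepsilon>0$ and any $R$, there are $r_1>r_2>\cdots$ in $T$ and $n_1<n_2<\cdots$ with $R_{n_j}\le r_j$ and $a_{n_j}(r_j)>\varepsilon$. With $n_0=0$, define

$$R'_n=\max(R_n,r_j)\qquad\text{for }n_{j-1}<n\le n_j.\tag{5}$$

This sequence lies in $\mathcal R(T)$, dominates $R$, and has $R'_{n_j}=r_j$. This proves (4).

Consequently, $f$ is UAL iff for every $P$ and $T$ there is $Q$ such that all $Q'\ge Q$ satisfy

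$$\lim_{r\to0,\ r\in T}\ \limsup_n\Delta_n(r,Q'(r))=0.\tag{6}$$

**UAL implies restrictability.** We may assume $\mu(A)>0$. Fix $T$, and take $Q'$ large enough that (6) holds for both $P$ and $P_A$. Let $A_r=\{x:\rho(x,X\setminus A)>r\}$, which increases to $A^\circ$ as $r\downarrow0$.

If $x\in A_r$ and $q=Q'(r)<1$, then the smoothed local version at $x$ is the same whether it is computed from $(P,S_n)$ or from $(P_A,S_n|_A)$. With $m$ the size of $S_n|_A$, it follows that

$$E\big\|1_{A^\circ}\big(\hat f_n-f(S_n|_A,\cdot)\big)\big\|\le\Delta_{n,P}(r,q)+E\Delta_{m,P_A}(r,q)+2M\mu(A^\circ\setminus A_r).$$

Let $n\to\infty$ and then $r\to0$ along $T$.

**UAL implies tightness.** For $x$ in the support of $\mu$, put $V_sh(x)=\int h\,d\mu_{B(x,s)}$. If $q<1$, then $B(x,qr)\subseteq B(x,r)^\circ$. Applying restrictability to each ball $B(x,r)$, and then bounded convergence in $x$, shows that every restrictable method satisfies

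$$\Delta_n(r,q)-E\|\hat f_n-V_{qr}\hat f_n\|\to0\qquad(r>0,\ 0<q<1).\tag{7}$$

The set $\{V_sh:|h|\le M\}$ is relatively compact in $L_1(\mu)$. Indeed, any sequence of such $h$ has a weak-* convergent subsequence in $L_\infty(\mu)$, and along it $V_sh$ converges pointwise and boundedly. By (6) and (7), we can choose $s$ to make $\limsup_nE\|\hat f_n-V_s\hat f_n\|$ arbitrarily small. A finite net of the relatively compact set then gives tightness.

**Locality implies UAL.** We use the standard covering argument (see Devroye and Wagner, 1980). A Euclidean ball of radius $s$ is covered by $C_d$ sets of diameter at most $s$. If $x$ lies in such a set $C$, then $\mu(B(x,s))\ge\mu(C)$. Hence

$$\int_{B(x',s)}\frac{d\mu(x)}{\mu(B(x,s))}\le C_d\qquad\text{for all }x',$$

and Fubini's theorem gives $\|V_sh\|\le C_d\|h\|$. As $s\to0$, we have $\|V_sh-h\|\to0$ for bounded Lipschitz $h$, and so by density for all $h\in L_1(\mu)$. With $K$ as in Definition 2,

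$$\limsup_nE\|\hat f_n-V_s\hat f_n\|\le(1+C_d)\varepsilon+\max_{k\in K}\|k-V_sk\|.$$

The left side therefore tends to $0$ with $s$. By (7), equation (6) holds for every $T$ and $Q'$. ∎

## Appendix B. Proof of Proposition 4

(a) Let $\operatorname{diam}S$ be the diameter of the set of inputs in $S$, and let

$$I_m=\bigcup_{j\ge1}\big(2^{-j},\,2^{-j}(1+m^{-1/2})\big].$$

Put $f(S,x)=0$ if $S$ is nonempty and $\operatorname{diam}S\in I_{|S|}$. Otherwise put $f(S,x)=g(S,x)$.

Under any distribution, $\operatorname{diam}S_n$ increases almost surely to the diameter $t$ of the support. If $t=0$, it never lies in $I_n$. If $2^{-j}<t\le2^{1-j}$, it eventually lies in $(2^{-j}(1+n^{-1/2}),2^{1-j}]$, which is disjoint from $I_n$. Thus $f$ is consistent.

Now let $x$ be uniform and $y=1$. Fix $j\ge1$ and put $r=r_{j,n}=2^{-j-2}(1+n^{-1/2})$. For $x\in[r,1-r]$, consider the two intervals of length $2^{-j-3}n^{-1/2}$ at the ends of $B(x,r)$. Both contain training inputs with probability tending to $1$, uniformly in $x$. On that event the local sample has size $m\le n$ and diameter in $(2^{-j-1},2r]\subseteq I_m$, so $f$ returns $0$ everywhere on it. Since $\hat f_n\to1$,

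$$\liminf_n\ \inf_q\Delta_n(r_{j,n},q)\ge1-2^{-j-1}\ge\tfrac34.$$

Given $R$, choose perfect squares $n_1<n_2<\cdots$ so large that the rational numbers $r_j=r_{j,n_j}$ satisfy $R_{n_j}\le r_j$ and $\inf_q\Delta_{n_j}(r_j,q)\ge1/2$. Define $R'$ by (5).

(b) Conditionally on the radius $t$, the expected difference is

$$\ell_n(t)=\frac1{v_t}\int_{\mathbb R^d}E\big\|1_{\{|\cdot-z|<t\}}\big(\hat f_n-f(S_n|_{B(z,t)},\cdot)\big)\big\|\,dz,$$

where $v_t$ is the volume of a ball of radius $t$. The integrand tends to $0$ by restrictability. It is bounded by $2M\mu(B(z,t))$, whose integral is $2Mv_t$. Hence $\ell_n(t)\to0$ and $\ell_n(t)\le2M$, so $\eta_n=\int_0^2\ell_n(t)\,dt\to0$.

For $r\le1$, the expectation in the statement equals $r^{-1}\int_r^{2r}\ell_n(t)\,dt\le\eta_n/r$. It suffices to take $R_n=1/n+\sup_{m\ge n}\sqrt{\eta_m}$. ∎

## Appendix C. Proof of Lemma 6

In this appendix and the next, we fix $\mu$ and rescale $f$ so that $|f|\le1$.

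Choose a countable base of open balls with $\mu$-null boundaries, and let $\pi_j$ be the partition generated by the first $j$ balls. Let $\mathcal A$ be the algebra of finite unions of cells of these partitions. Every $A\in\mathcal A$ has $\mu(A\setminus A^\circ)=0$.

Let $\Pi_j$ be conditional expectation under $\mu$ given $\pi_j$, taken to be $0$ on null cells. It is a contraction of $L_1(\mu)$, and $\Pi_jh\to h$ by martingale convergence. The cells containing $x$ decrease to $\{x\}$. Considering the product measure of the pairs that share a cell, we obtain, for every finite Borel measure $\beta$,

$$\sum_{C\in\pi_j}\beta(C)^2\longrightarrow\sum_x\beta(\{x\})^2.\tag{8}$$

For a finite set $K\subset L_1(\mu)$,

$$\|h-\Pi_jh\|\le2\min_{k\in K}\|h-k\|+\max_{k\in K}\|k-\Pi_jk\|.$$

Tightness therefore gives

$$\lim_j\limsup_nE\|Z_n-\Pi_jZ_n\|=0\tag{9}$$

for $Z_n=\hat f_n$. Multiplying the members of $K$ by $1_N$ gives it for $Z_n=1_N\hat f_n$. By Jensen's inequality, (9) also holds for $h_n^P$ and $1_Nh_n^P$, and hence for $Z_n=1_N(\hat f_n-h_n^P)$.

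For this last choice, $\|\Pi_jZ_n\|=\sum_{B\in\pi_j}|\int_B(\hat f_n-h_n^P)\,d\mu_c|$. So it remains to prove that, for each fixed cell $B$,

$$\operatorname{Var}\Big(\int_B\hat f_n\,d\mu_c\Big)\to0.\tag{10}$$

We use the following case of the tensorization theorem of Witsenhausen (1975). If $(U_i,U'_i)_{i\le n}$ are i.i.d. pairs of nondegenerate binary variables, then the absolute correlation between any function of $(U_i)_{i\le n}$ and any function of $(U'_i)_{i\le n}$ is at most $|\operatorname{Corr}(U_1,U'_1)|$.

Fix $l$, and put $\hat f_{n,l}(x)=f(S_n|_C,x)$ for $x\in C\in\pi_l$. Restrictability gives $E\|\hat f_n-\hat f_{n,l}\|\to0$. Suppose that $x$ and $x'$ lie in distinct cells $C,C'$ of positive masses $p,p'$, and let $U_i=1_C(x_i)$ and $U'_i=1_{C'}(x_i)$. Given these indicators, $S_n|_C$ and $S_n|_{C'}$ are independent, and their conditional laws depend only on $(U_i)$ and on $(U'_i)$, respectively. The covariance of the two predictions is thus the covariance of a function of $(U_i)$ with a function of $(U'_i)$, both bounded by $1$. Hence, for every $n$,

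$$\big|\operatorname{Cov}\big(\hat f_{n,l}(x),\hat f_{n,l}(x')\big)\big|\le\theta_l(x,x'):=\sqrt{\frac{pp'}{(1-p)(1-p')}}\le1.$$

Set $\theta_l=1$ when the two points share a cell. Then

$$\limsup_n\operatorname{Var}\Big(\int_B\hat f_n\,d\mu_c\Big)\le\iint\theta_l\,d\mu_c\,d\mu_c.$$

Almost every pair under $\mu_c\times\mu_c$ consists of two distinct non-atoms. For such a pair the cells are eventually distinct and $p,p'\to0$ as $l\to\infty$. Bounded convergence proves (10). ∎

## Appendix D. Proof of Lemma 7

Fix $P\in\mathbb P$ with marginal $\mu$, and keep the notation of Appendix C. Every distribution constructed below has marginal $\mu$, and so belongs to $\mathbb P$. We describe it by its *kernel*, the conditional law of $y$ given $x$. Two distributions *agree on $A$* if their kernels coincide almost everywhere on $A$.

We write $\mathrm{TV}$ for the supremum over events of the difference of their probabilities. The expectation of a statistic bounded by $1$ changes by at most $2\,\mathrm{TV}$, and $\mathrm{TV}(P_1^n,P_2^n)\le n\,\mathrm{TV}(P_1,P_2)$.

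For $A\in\mathcal A$, restrictability has two consequences.

**(i)** If $P_1$ and $P_2$ agree on $A$, then $\|1_A(h_n^{P_1}-h_n^{P_2})\|\to0$. This is because $S_n|_A$ has the same law under both.

**(ii)** If the regression function of $P_1$ equals a constant from $D$ on $A$, then $\int_Ah_n^{P_1}d\mu\to0$. Indeed, when $\mu(A)>0$ this integral equals $\mu(A)\,E[E_{m,(P_1)_A}(f)]+o(1)$, where $m$ is the size of $S_n|_A$. The hypothesis of the lemma applies to the flat distribution $(P_1)_A$.

We first turn the regression function into a step function by a small contamination.

**Lemma 14** *Let $\nu$ be the kernel of $P$, and let $0<\delta\le1$. There are a measurable $\lambda:X\to[0,1]$ with $\int\lambda\,d\mu\le\delta$ and a kernel $\kappa$ such that the mean of $(1-\lambda)\nu+\lambda\kappa$ is an $\mathcal A$-simple function with values in $D$.*

**Proof.** Put $\gamma=\delta/2$. Choose an $\mathcal A$-simple $\varphi$ with values in $D$ such that $e=\varphi-(1-\gamma)f^*$ satisfies $\|e\|\le\gamma^2$. Where $|e|\le\gamma$, let $\lambda=\gamma$ and let $\kappa$ be the law on $\{-1,1\}$ with mean $e/\gamma$. On the remaining set, which has measure at most $\gamma$, let $\lambda=1$ and let $\kappa$ be the law on $\{-1,1\}$ with mean $\varphi$. In both cases the mixture has mean $\varphi$, and $\int\lambda\,d\mu\le2\gamma$. ∎

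Next we confine a contamination to a small set, in a way that cannot be detected at a given sample size.

**Lemma 15** *Let $P'$ have kernel $\nu'$, and let $\tilde P$ have kernel $(1-\lambda)\nu'+\lambda\kappa$, where $\int\lambda\,d\mu\le\delta$ and $\delta>0$. For every $n$ there is a random pair $(P_\omega,\Gamma_\omega)$, taking finitely many values, such that $\Gamma_\omega\in\mathcal A$, $P_\omega$ agrees with $P'$ outside $\Gamma_\omega$, and*

$$E_\omega\big[\mathrm{TV}(P_\omega,P')+\mu_c(\Gamma_\omega)\big]\le3\delta,\qquad\mathrm{TV}\big(E_\omega P_\omega^n,\tilde P^n\big)\le\delta.$$

**Proof.** Choose a finite set $F$ of atoms with $n^2\sum_{x\notin F}\mu(\{x\})^2<\delta/2$. Let $F_l$ be the union of the cells of $\pi_l$ that meet $F$, so that $F_l\downarrow F$. Using (8) for the restriction of $\mu$ to $X\setminus F$, choose $l$ so large that

$$\mu_c(F_l)\le\delta,\qquad n^2\sum_{C\in\pi_l,\ C\cap F=\emptyset}\mu(C)^2\le\frac\delta2,\qquad n\|\lambda-\Pi_l\lambda\|\le\frac\delta2.$$

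Select each cell outside $F_l$ independently, with probability equal to the value of $\Pi_l\lambda$ on it. Let $\lambda_\omega$ equal $1$ on the selected cells, $\Pi_l\lambda$ on $F_l$, and $0$ elsewhere. Let $P_\omega$ have kernel $(1-\lambda_\omega)\nu'+\lambda_\omega\kappa$, and let $\Gamma_\omega$ be the union of $F_l$ and the selected cells. Then

$$\mathrm{TV}(P_\omega,P')+\mu_c(\Gamma_\omega)\le2\int\lambda_\omega\,d\mu+\delta.$$

Since $E_\omega\lambda_\omega=\Pi_l\lambda$, the first bound follows.

Except with probability $\delta/2$, no two of the $n$ inputs share a cell outside $F_l$. Given such inputs, the variables $\lambda_\omega(x_i)$ are independent. Under the mixture $E_\omega P_\omega^n$, the labels are then independent with kernel $(1-\Pi_l\lambda)\nu'+(\Pi_l\lambda)\kappa$. So the mixture is within $\delta/2$ of the law of an i.i.d. sample with this kernel. That law is within $n\|\lambda-\Pi_l\lambda\|\le\delta/2$ of $\tilde P^n$. ∎

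Now suppose that $\|1_Nh_n^P\|\not\to0$. By (9), and because each $\Pi_j$ has finite rank, the sequence $(h_n^P)$ is relatively compact in $L_1(\mu)$. Hence there are an infinite set $I$ of sample sizes and a function $h$, with $|h|\le1$, such that

$$\|h_n^P-h\|\to0\ \text{ along }I,\qquad a:=\int|h|\,d\mu_c>0.$$

Put $u=1_N\operatorname{sign}h$. Call a distribution **admissible** if it agrees with $P$ on some $G\in\mathcal A$ with $\int_G|h|\,d\mu_c>a/2$. The distribution $P$ is itself admissible.

**Lemma 16** *Let $P'$ be admissible, let $\varepsilon>0$, and let $k,n'$ be positive integers. There are an admissible $P''$, an integer $n>n'$, and a function $v$ with $|v|\le1$, such that*

$$\mathrm{TV}(P',P'')\le\varepsilon,\qquad\|\Pi_kv\|\le\frac1k,\qquad\int v\,h_n^{P''}d\mu\ge\frac a8.$$

**Proof.** Let $G$ witness the admissibility of $P'$. Decreasing $\varepsilon$ if necessary, assume that $\int_G|h|\,d\mu_c-\varepsilon>a/2$.

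*Choosing $v$.* Take $l\ge k$ such that $G$ is a union of cells of $\pi_l$. Give these cells independent uniform signs, let $G^+$ and $G^-$ be the unions of the positive and the negative cells, and put $v=u(1_{G^+}-1_{G^-})$. Since $|\int_Cu\,d\mu|\le\mu_c(C)$, the Cauchy–Schwarz inequality gives

$$E\|\Pi_kv\|=\sum_{B\in\pi_k}E\Big|\int_Bv\,d\mu\Big|\le|\pi_k|\Big(\sum_{C\in\pi_l}\mu_c(C)^2\Big)^{1/2}.$$

By (8), this tends to $0$ as $l\to\infty$. Fix $l$ and signs for which $\|\Pi_kv\|\le1/k$. Reversing all signs if necessary, we also have $\int_{G^+}|h|\,d\mu_c>a/4$.

*Choosing $n$.* Choose $0<\delta\le1$ with $2\delta+3\delta/\varepsilon<a/8$, and take $\lambda,\kappa$ from Lemma 14. Let $\tilde P$ be obtained from $P'$ by mixing in $\kappa$ with weight $\lambda1_{G^-}$.

On $G^+$, the distribution $\tilde P$ agrees with $P$. By (i),

$$\int_{G^+}u\,h_n^{\tilde P}d\mu\to\int_{G^+}|h|\,d\mu_c>\frac a4\qquad\text{along }I.$$

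On $G^-$, its regression function is $\mathcal A$-simple with values in $D$. By (ii), $\int_Ah_n^{\tilde P}d\mu\to0$ for every $A\in\mathcal A$ contained in $G^-$. Since $|h_n^{\tilde P}|\le1$ and $u$ is an $L_1$ limit of $\mathcal A$-simple functions, it follows that $\int_{G^-}u\,h_n^{\tilde P}d\mu\to0$. We can therefore fix $n>n'$ with $\int v\,h_n^{\tilde P}d\mu>a/4$.

*Choosing $P''$.* Apply Lemma 15 to $P'$, $\tilde P$ and this $n$. Put

$$J_\omega=\int v\,h_n^{P_\omega}d\mu,\qquad Z_\omega=\mathrm{TV}(P_\omega,P')+\mu_c(\Gamma_\omega).$$

The number $J_\omega$ is the expectation under $P_\omega^n$ of the statistic $\int v\,f(S,\cdot)\,d\mu$, which is bounded by $1$. Hence $E_\omega J_\omega>a/4-2\delta$. Markov's inequality gives $\Pr(Z_\omega>\varepsilon)\le3\delta/\varepsilon$, so

$$E_\omega\big[J_\omega1\{Z_\omega\le\varepsilon\}\big]>\frac a4-2\delta-\frac{3\delta}\varepsilon>\frac a8.$$

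Some outcome thus has $Z_\omega\le\varepsilon$ and $J_\omega>a/8$. For this outcome, $P''=P_\omega$ agrees with $P$ on $G\setminus\Gamma_\omega\in\mathcal A$, and

$$\int_{G\setminus\Gamma_\omega}|h|\,d\mu_c\ge\int_G|h|\,d\mu_c-\varepsilon>\frac a2.$$

So $P''$ is admissible. ∎

To finish, start with $P_0=P$ and $n_0=1$. At stage $k$, apply Lemma 16 to $P_{k-1}$ with $n'=n_{k-1}$ and $\varepsilon=2^{-k}a/(32n_{k-1})$. Call the results $P_k,n_k,v_k$.

The sequence $P_k$ converges in total variation to a distribution $P_\infty$ with marginal $\mu$, and $\mathrm{TV}(P_k,P_\infty)\le a/(32n_k)$. Writing $w_k=h_{n_k}^{P_\infty}$, we get

$$\int v_kw_k\,d\mu\ge\frac a8-2n_k\cdot\frac a{32n_k}=\frac a{16}.$$

For $k\ge j$ we have $\|\Pi_jv_k\|\le\|\Pi_kv_k\|\le1/k$, and therefore

$$\|w_k-\Pi_jw_k\|\ge\int v_kw_k\,d\mu-\int(\Pi_jv_k)\,w_k\,d\mu\ge\frac a{16}-\frac1k.$$

Thus $\limsup_n\|h_n^{P_\infty}-\Pi_jh_n^{P_\infty}\|\ge a/16$ for every $j$. But $P_\infty\in\mathbb P$, so $f$ is tight on $P_\infty$ and (9) holds for $h_n^{P_\infty}$. This contradiction proves Lemma 7. ∎

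## Appendix E. Proofs of Propositions 11 and 12

We use two immediate observations. First, sums and products of restrictable methods are restrictable. Second, suppose that for every $P$ there is a function $F_P$ with $E\|\hat f_n-F_P\|\to0$, and that $F_{P_A}=F_P$ almost everywhere on $A$. Then $f$ is local. If in addition $F_P=f^*$ at the atoms, then $f$ is CPM.

Let $\tau(S,x)$ be the indicator that $x$ does not occur in $S$. It converges to $1_N$ in the above sense, so it is local.

**Proposition 12(a), and omitting UF.** If $D$ is dense, the proof of Theorem 9(b) applies unchanged, by Theorem 8. Otherwise let

$$f=g+\tau\operatorname{dist}(g,D).$$

Its limit is $f^*+1_N\operatorname{dist}(f^*,D)$. So it is local and CPM, and it is consistent on flat distributions with mean in $D$. It is inconsistent when $x$ is uniform and $y$ is a constant outside the closure of $D$.

**Proposition 12(b).** Obtain $S'$ from $S$ by replacing each $y_i$ with $y_i1\{y_i=x_i\}$, and let

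$$f(S,x)=g(S,x)-\tau(S,x)\,g(S',x).$$

Its limit is $f^*(x)-1_N(x)E(y1\{y=x\}|x)$, so it is local and CPM. If $y$ is independent of $x$, then $P(y=x,\ x\in N)=0$ and the limit is $f^*$. If $x$ is uniform and $y=x$, the limit is $0$.

**Omitting restrictability.** The average of all training labels is tight, because it is a bounded constant function of $x$. It is WCM, hence UF and CPM, and it is inconsistent.

**Proposition 11(a), and omitting tightness.** Let $J(S,x)$ count the training inputs that are strictly closer to $x$ than every $x_i$ with $y_i\ne x_i$. Put

$$w(S,x)=\frac{\log(1+J(S,x))}{\log(2+|S|)},\qquad f=g+\tau w.$$

To check that $w$ is restrictable, take $x\in A^\circ$ in the support of $\mu$, and a ball $B=B(x,r)\subseteq A$. Let $m$ be the size of $S_n|_B$, so that $m/n\to\mu(B)>0$ almost surely. If $B$ contains an input with $y_i\ne x_i$, then $J(S_n,x)=J(S_n|_A,x)$. Otherwise both counts lie in $[m,n]$. Both sample sizes also lie in $[m,n]$. Hence $w(S_n,x)-w(S_n|_A,x)\to0$ almost surely, and $f$ is restrictable. It is CPM because $\limsup_nL_n(f)\le\mu(N)$.

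Let $P$ be flat with mean $c$. Take $x\ne c$ in the support and put $r=|x-c|/2$. For almost every $x'\in B(x,r)$,

$$r\le|E(y-x'\,|\,x')|\le2P(y\ne x'\,|\,x').$$

If $J(S_n,x)\ge k$, then the $k$ nearest inputs, with ties broken by index, all have $y_i=x_i$. This has probability at most $(1-r/2)^k+o(1)$. So $J(S_n,x)$ is bounded in probability, and $w(S_n,x)\to0$ in probability. The point $x=c$ is either a null set or an atom, and at an atom $\tau\to0$. Thus $f$ is consistent on $P$.

Finally, if $x$ is uniform on $[0,s]$ and $y=x$, then $w\to1$ and $E_n(f)-Ey\to1$. Since $E|f^*(x)-Ey|=s/4$ can be arbitrarily small, $f$ is neither WCM nor consistent.

**Proposition 11(b), and omitting CPM.** Let $d(S)=\min\{x_i:y_i\ne1\}$, with $\min\emptyset=\infty$, and put

$$f(S,x)=g(S,x)+1\{x=0,\ d(S)>0\}\,\max\big(0,\ 1-d(S)\log(2+|S|)\big).$$

The added term is a bounded multiple of $1_{\{0\}}$, so $f$ is tight. The term matters only when $0$ is an atom, which we now assume.

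Suppose $[0,r]\subseteq A$ with $r>0$. If $P(x\le r,\ y\ne1)=0$, the added term eventually vanishes for both $S_n$ and $S_n|_A$. Otherwise $d(S_n)=d(S_n|_A)$ eventually, and the ratio of the two logarithms tends to $1$, so the difference of the added terms tends to $0$. Thus $f$ is restrictable.

On a flat distribution with mean less than $1$, eventually $d(S_n)=0$. If the mean is $1$, then $d(S_n)=\infty$. In both cases $f$ is consistent.

Now give mass $1/2$ to $(x,y)=(0,1)$, and spread the rest uniformly in $x$ with label $-1$. Then $d(S_n)>0$ and $d(S_n)\log n\to0$ in probability. Hence $f(S_n,0)\to2\ne f^*(0)$ in probability, and $f$ is inconsistent. ∎
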